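# How Much Optimism Does Inference Need? A Sharp Threshold for LinUCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether data gathered by LinUCB support the classical normal approximation for least squares. This is known for multi-armed bandits and the unit ball at the usual confidence radius, which is of order $\sqrt{\log n}$ for horizon $n$. We show that it is false for general action sets, and we find the radius that restores it. Over a class containing all finite sets, polytopes and positively curved surfaces, Wald inference is always valid **if and only if the radius grows faster than $\log^2 n$**. Necessity is witnessed by one fixed action set in $\mathbb R^4$. A radius growing faster than $\log^3 n$ suffices for every compact action set, uniformly over bounded parameters. At the usual radius, normality also fails at a fixed parameter on a pair of parabolas in $\mathbb R^3$.

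## 1 INTRODUCTION

An experimenter who runs a bandit algorithm usually wants confidence intervals afterwards. Banerjee et al. (2022) asked when low regret and good inference come together. They proved that on curved action sets, regret $O(\sqrt n)$ forces the expected design matrix to have least eigenvalue $\Omega(\sqrt n)$. Growth of the design matrix governs the size of the estimation error. A confidence interval with the right coverage also needs the law of that error.

For optimistic algorithms the evidence on this law has been encouraging. UCB on finitely many independent arms and LinUCB on the unit ball both produce asymptotically deterministic designs, and hence normal errors. The explanation is that the exploration bonus dominates the noise. It is natural to expect the same on any fixed action set.

We show that this expectation is wrong. An action set can amplify the noise by a factor of order $\log^2 n$. Under a mild regularity condition, any radius that outgrows this factor gives valid inference.

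**Related work.** Lai and Wei (1982) showed that an asymptotically deterministic, or *stable*, design gives normal least-squares errors. Kalvit and Zeevi (2021) and Khamaru and Zhang (2024) proved stability of UCB. Fan, Tan and Wei (2025) proved it for LinUCB on the unit ball, with the estimate projected onto the sphere, and Shen et al. (2026) used their result for efficient inference. Liu, Tan and Xu (2026) treat a small-gap regime. Ben Yahmed et al. (2026) give high-probability eigenvalue growth for LinUCB on curved sets. Known failures concern other algorithms, such as batched Thompson sampling (Zhang et al., 2020) and minimax-tuned variants of UCB (Praharaj and Khamaru, 2025).

**Notation.** Put $L=\log n$ and $\|x\|_G^2=x^\top Gx$. Constants $c,C>0$ may change between lines. We write $\asymp$ for two-sided bounds up to constants, in the semidefinite order for matrices. For $A,B\succ0$ let
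$$J(A,B)=\operatorname{tr}(A^{-1}B+B^{-1}A-2I)=\sum_i(\lambda_i-1)^2/\lambda_i,$$
where $\lambda_i$ are the eigenvalues of $A^{-1}B$. We write $A\approx B$ if $J(A,B)\to0$, in probability when the matrices are random.

**Problem setting.** An instance is a compact set $\mathcal X$ spanning $\mathbb R^d$ and a parameter $\theta$. Rewards are $Y_t=\langle A_t,\theta\rangle+\eta_t$, with independent $\eta_t\sim N(0,1)$. Put $\mu^*=\max_{x\in\mathcal X}\langle x,\theta\rangle$ and $\Delta(x)=\mu^*-\langle x,\theta\rangle$. Let $\mathcal F_t$ be the history, and let
$$V_t=I+\sum_{s\le t}A_sA_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}A_sY_s,\qquad S_t=\sum_{s\le t}A_s\eta_s .$$
LinUCB with radius $\beta=\beta_n$ plays, with any measurable tie-breaking,
$$A_{t+1}\in\arg\max_{x\in\mathcal X}\ \langle x,\hat\theta_t\rangle+\beta\|x\|_{V_t^{-1}}.\tag{1}$$
We assume throughout that $(d+1)\log n\le\beta_n^2=o(n)$. This includes the usual choice $\beta_n^2\sim(d+2)\log n$.

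When the true parameter is $\theta_n$, the Wald statistics are
$$Z_n=V_n^{1/2}(\hat\theta_n-\theta_n),\qquad Z_n(a)=\langle a,\hat\theta_n-\theta_n\rangle/\|a\|_{V_n^{-1}} .$$
Inference is *valid along* $(\theta_n)$ if $Z_n\Rightarrow N(0,I)$ and $Z_n(a)\Rightarrow N(0,1)$ for every $a\neq0$. It is *valid at* $(\mathcal X,\theta)$ if it is valid along every $\theta_n=\theta+O(n^{-1/2})$. LinUCB is *stable* if $V_n\approx B_n$ for deterministic matrices $B_n$.

## 2 MAIN RESULT

The following norm measures how much can be learned about a direction $\phi$ from actions whose gap is about $u$:
$$N_u(\phi)=\max_{x\in\mathcal X}\frac{|\langle x,\phi\rangle|}{u+\Delta(x)} .$$
Let $\mathcal K$ be the subspace of directions for which $N_u(\phi)$ stays bounded as $u\to0$.

**Definition 1 (Regular instance).** An instance is regular if there are $c,\alpha>0$ such that $N_v(\phi)\ge c(u/v)^\alpha N_u(\phi)$ for all $\phi\in\mathcal K^\perp$ and $0<v<u\le1$.

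**Examples of regular instances.** For a finite set or a polytope, $\mathcal K^\perp$ is the span of the optimal arms, and there $N_u(\phi)\asymp\|\phi\|/u$.

Next suppose that the optimal arm $x^*$ is unique, that $\mathcal X$ is a $C^2$ manifold near it, and that $\Delta(x)\asymp\|x-x^*\|^2$. With $\Pi$ the projection onto the tangent space,
$$N_u(\phi)\asymp|\langle x^*,\phi\rangle|/u+\|\Pi\phi\|/\sqrt u+\|\phi\| ,$$
so the instance is regular. This covers ellipsoids, other positively curved surfaces, and smooth response surfaces with a nondegenerate interior maximum.

**Theorem 1.**

*(a) If $\beta_n/\log^2n\to\infty$, inference is valid at every regular instance.*

*(b) There is a regular instance $(\mathcal X,\theta)$ in $\mathbb R^4$ such that, whenever $\liminf\beta_n/\log^2n<\infty$:*

- *LinUCB is not stable at $\theta$.*
- *For all real $k$ outside a discrete set, neither $Z_n$ nor $Z_n(e_1)$ is asymptotically standard normal along $\theta_n=\theta+ke_1/\sqrt n$.*

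The standard regret bound is linear in $\beta$, so the larger radius costs only logarithmic factors in regret.

**Comparison with Banerjee et al. (2022).** In part (b), $(V_n^{-1})_{11}\asymp1/n$ with high probability. Inference therefore fails for a coordinate that is estimated at the parametric rate. Lower bounds on the design matrix cannot rule this out.

**Comparison with Fan, Tan and Wei (2025).** For fixed $d$, their result on the ball holds for polylogarithmic radii with $\beta\gg\sqrt{\log\log n}$. Theorem 1 extends validity to all regular instances, and shows that their condition on the radius does not extend.

### 2.1 Key Technique: Overview

Call the largest index in (1), minus $\mu^*$, the *level* $u$. It falls to about $\beta/\sqrt n$ through about $\log n$ geometric blocks. The noise perturbs each bonus by a relative amount $1/\beta$. We show that $J$ is nearly nonincreasing when two runs are compared at equal levels. This is a log-determinant analogue of the contraction of Moreau's (1977) sweeping process.

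The experiment, however, stops after a given number of rounds. With $g=u+\Delta(x)$ and $U=\mu^*+u$,
$$U^2=\langle x,\theta\rangle^2+2Ug-g^2 .$$
The sums of $g$ and of $g^2$ over a range of levels are insensitive to noise. So the number of rounds is determined by the increments of $\theta^\top V\theta$.

When $\mu^*=0$, each block can contribute equally to $\theta^\top V\theta$. That direction then supplies a fraction $1/\log n$ of the bonus, and a change within one block moves the bonus by only $1/\log^2n$. Unless $1/\beta$ is smaller than this, the noise can decide how long the last block takes. The horizon then acts as a data-dependent stopping rule.

## 3 MORE GENERAL ACTION SPACES

### 3.1 Arbitrary Compact Sets

One more logarithm removes every assumption on the geometry.

**Theorem 2.** *If $\beta_n/\log^3n\to\infty$, then on every compact action set spanning $\mathbb R^d$, inference is valid along every bounded sequence $(\theta_n)$.*

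### 3.2 A Unique Optimal Arm With Positive Value

The instance of Theorem 1(b) has optimal value zero. Failure at the usual radius does not depend on this.

**Theorem 3.** *Let $\mathcal X=\{(1-z^2,z,s):|z|\le1,\ s\in\{0,z^2\}\}$ and $\theta=e_1$. If $\liminf\beta_n^2/\log n<\infty$, then at this fixed parameter $Z_n(e_3)$ does not converge in law to $N(0,1)$.*

## 4 CONCLUSION

The radius that makes LinUCB optimistic does not make its data safe for classical inference. Over regular instances the exact requirement is $\beta_n\gg\log^2n$.

Two thresholds remain undetermined. For arbitrary compact sets, our bounds are $\log^2n$ and $\log^3n$. For instances with $\mu^*\ne0$, they are $\log^{1/2}n$ and $\log^{3/2}n$, by Theorem 3 and Remark 1 below.

## A LEVELS AND CLOCKS

This appendix is deterministic. A *run* follows (1) with arbitrary vectors $\vartheta_t$ in place of $\hat\theta_t$. Its *error* is $\epsilon_t=\|\vartheta_t-\theta\|_{V_t}/\beta$, which we assume is at most some $\epsilon_0<1$. Constants depend on $\epsilon_0$, $\mathcal X$ and a bound on $\|\theta\|$.

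Put $x_t=A_{t+1}$, $G_t=V_t/\beta^2$, $P_t=G_t^{-1}$ and $u_*=\beta/\sqrt n$. Define
$$u_t=\min_{s\le t}\max_{x\in\mathcal X}\big(\langle x,\vartheta_s\rangle+\|x\|_{P_s}\big)-\mu^*,\qquad g_t=u_t+\Delta(x_t),$$
$$T(u)=\min\{t:u_t\le u\},\qquad G(u)=G_{T(u)} .$$
The *window* $(a,b]$ consists of the rounds with $a<u_t\le b$. It is a *block* if $b=ea$. We write $\int f\,dm$ for $\beta^{-2}\sum f_t$ over a window.

Let $\epsilon\ge1/\beta$ bound the errors for $T(b)\le t\le T(a)$. We have $|\langle x,\vartheta_t-\theta\rangle|\le\epsilon_t\|x\|_{P_t}$, and $P_t$ decreases. So at these times
$$(1-\epsilon)\|x\|_{P_t}\le u_t+\Delta(x)\quad(x\in\mathcal X),\qquad (1+\epsilon)\|x_t\|_{P_t}\ge g_t .\tag{2}$$
In particular $u_t\ge0$. The quantity $p_t=\beta^{-2}\|x_t\|_{P_t}^2$ is always at most $C$, and is at most $C/\beta$ at levels $O(\sqrt\beta)$. In each lemma below, $\epsilon\geq 1/\beta$ bounds the errors at the times involved.

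**Lemma 1 (Growth).** *In every block, $G(a)\preceq CG(b)$ and $\int g^2dm\le C$. Hence $T(u)\le C\beta^2/u^2$.*

*Moreover, for $u\le\sqrt\beta$ and $0<\omega\le1$, we have $G_t\preceq(1+C(\omega+\epsilon))G(u)$ in each of these cases:*

*(i) $t=T(u/(1+\omega))$;*

*(ii) $0\le t-T(u)\le\omega^4\beta^2/u^2$.*

*Proof.* Let $\lambda_i\ge1$ be the eigenvalues of $G(u)^{-1}G_t$. Summing over $T(u)\le s<t$,
$$\sum_i(\lambda_i-1)=\beta^{-2}\sum_s\|x_s\|^2_{G(u)^{-1}},\qquad\sum_i\log\lambda_i=\sum_s\log(1+p_s).$$
In the block with top $u$, (2) gives $\|x_s\|_{G(u)^{-1}}\le C\|x_s\|_{P_s}$. Thus $\sum(\lambda_i-1)\le C\sum\log\lambda_i$. This bounds the $\lambda_i$, then $\sum p_s$, and then $\int g^2dm$. Since $g_s\geq u_s$, summing over blocks bounds $T(u)$.

Call $s$ ordinary if $u+\Delta(x_s)\le(1+\omega)g_s$. In case (i) every round is ordinary. In case (ii) the other rounds have $\Delta(x_s)<u/\omega$, and contribute at most $C\omega^2$ to the first sum. So by (2),
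$$\sum_i(\lambda_i-1-\log\lambda_i)\le C(\omega+\epsilon)\sum_i\log\lambda_i+C\omega^2 .$$
This gives $\max_i\lambda_i-1\le C(\omega+\epsilon)$. ∎

**Lemma 2 (Comparison).** *Take two runs on one instance, with radii $\beta,\beta'$. For $a<b\le\min(\beta,\beta')^{1/2}$ and $|r|\le a/2$,*
$$\begin{aligned}J(G(a),G'(a-r))\le{}&J(G(b),G'(b-r))+4r\Big(\int_{(a-r,b-r]}g'dm'-\int_{(a,b]}g\,dm\Big)\\&+C(\epsilon+r^2/a^2)(1+\log(b/a)).\end{aligned}$$

*Proof.* For $z\neq0$ put $p=\|z\|^2_{G^{-1}}$ and $q=\|z\|^2_{G'^{-1}}$. The Sherman–Morrison formula, Cauchy–Schwarz and AM–GM give
$$J(G+zz^\top,G')-J(G,G')=q-\frac{\|G^{-1}z\|_{G'}^2}{1+p}\le q-\frac{p^2}{q(1+p)}\le2(q-p)+p^2 .\tag{3}$$

Start the runs at times $T(b)$ and $T'(b-r)$. Advance the first if its level is at least the level of the second plus $r$. Otherwise advance the second. This procedure passes through the pair of times $(T(a),T'(a-r))$.

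When the first run plays $x$, (2) gives
$$\|x\|_{P'}^2-\|x\|_P^2\le(g-r)^2-g^2+C\epsilon g^2\le-2rg+C(\epsilon+r^2/a^2)g^2 .$$
The same holds for the second run with $r$ replaced by $-r$. Apply (3) with $z=x/\beta$, or its symmetric version with $z=x'/\beta'$. Then sum, using Lemma 1. ∎

**Lemma 3 (Clock).** *For each $n$, take two runs with radius $\beta_n$ on $(\mathcal X,\theta_n)$, where $\theta_n$ is bounded. Suppose their errors tend to zero uniformly for $t\le n\log L$. Suppose also that for every $\delta>0$,*
$$\sup_{\delta\le u/u_*\le1/\delta}J(G(u),G'(u))=o(L^{-2}).$$
*Then $V_n\approx V_n'$.*

*Proof.* For $j=0,1,2$ define measures on $(0,\infty)$ by
$$\mu_j=\frac1n\sum_t(g_t/u_*)^j\,\delta_{u_t/u_*},\qquad \nu_j=\mu_j-\mu'_j .$$
Let $I=(a,b]$ range over subintervals of a fixed compact interval. By (2),
$$\mu_2(I)=\log\det G(au_*)-\log\det G(bu_*)+o(1).$$
Hence $\nu_2(I)\to0$. Lemma 1(i) and $g_t\ge u_t$ also give
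$$\mu_j(I)+\mu'_j(I)\le C|I|+o(1).\tag{4}$$

Apply Lemma 2 with shift $ru_*$, for small fixed $r$. Its initial divergence is at most $Cr^2+o(1)$, by Lemma 1(i). Its final divergence is nonnegative. With (4), this gives $4r\nu_1(I)\le Cr^2+o(1)$. Taking both signs of $r$ and then $r\to0$ shows that $\nu_1(I)\to0$.

Put $H=\mu^*/u_*$. At the levels considered, Lemma 1 gives $\|\theta_n\|_{G(u)}^2\le C(H^2+L)$. Since $\langle x_t,\theta_n\rangle=\mu^*+u_t-g_t$, the hypothesis on $J$ gives
$$\int_I(H+v)^2d\nu_0(v)-2\int_I(H+v)\,d\nu_1(v)+\nu_2(I)=o(1/L)\,(H^2+L).\tag{5}$$
Pass to a subsequence along which the measures converge vaguely and $H$ converges in $[-\infty,\infty]$. If the limit of $H$ is infinite, dividing (5) by $H^2$ shows that $\nu_0\to0$. Otherwise the limit of $\nu_0$ is supported on one point. By (4) it has no atoms, so it is again zero.

Since $T(u),T'(u)\le Cn(u_*/u)^2$, it follows that for every $\delta>0$,
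$$\sup_{u\ge\delta u_*}|T(u)-T'(u)|=o(n).$$

Let $v=\max(u_n,u'_n,\delta u_*)\le Cu_*$. If $v>\delta u_*$, one run is at level $v$ at time $n$. By (4) it has spent $o(n)$ rounds there. So both $n-T(v)$ and $n-T'(v)$ are $o(n)$, and Lemma 1(ii) gives $G_n\approx G(v)\approx G'(v)\approx G_n'$. If $v=\delta u_*$, Lemma 1(ii) applies to both runs with $\omega=\sqrt\delta$. Let $\delta\to0$. ∎

## B LARGE RADII (PROOF OF THEOREMS 1(a) AND 2)

Errors and levels are measured from $\theta_n$ for Theorem 2, and from $\theta$ for Theorem 1(a). We work on the event of Lemma 4, where all errors are at most $\bar\epsilon=C\sqrt L/\beta$. We consider levels above $\delta u_*$, for arbitrary fixed $\delta>0$.

The *copy from* a stopping time $T$ is the run that uses $\hat\theta_t$ for $t\le T$ and has error zero afterwards. It is $\mathcal F_T$-measurable. On any window its errors are bounded by those of LinUCB.

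### B.1 The Noise in Each Block

Let $T_0=T(\sqrt\beta)$. By (2) and Lemma 1, $V_{T_0}\asymp\beta I$ and $V_n\succeq c\beta^2I$. In particular, the ridge bias is negligible.

Let $G^0$ be the copy from $T_0$. There are $O(L)$ blocks, so Lemma 2 with $r=0$ gives
$$\sup_uJ(G(u),G^0(u))\le CL^{3/2}/\beta\to0 .\tag{6}$$
In each block, $V_t$ is therefore within constant factors of an $\mathcal F_{T_0}$-measurable matrix. Apply Lemma 5(a) to $S_{T_0}$ and to $S_t-S_{T_0}$. It shows that the errors in the $j$th block are at most $\xi_j/\beta$, where $\xi_j\geq1$ and $\mathbb E\xi_j^2\le C$.

### B.2 Proof of Theorem 2

Applying Lemma 2 block by block improves (6) to $O_P(L/\beta)=o_P(L^{-2})$. Lemma 3, used along almost surely convergent subsequences, gives $V_n\approx V_n^0$. The matrix $V_n^0$ is $\mathcal F_{T_0}$-measurable, and the rounds before $T_0$ are negligible. Lemmas 5(b) and 6 finish the proof. ∎

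**Remark 1.** If $\mu^*$ is bounded away from zero and $\beta^2L=O(n)$, then $H^2\ge cL$. The proof of Lemma 3 then needs only $J\to0$. By (6), a radius $\beta\gg L^{3/2}$ suffices in that case.

### B.3 Proof of Theorem 1(a)

Fix a large $K$. Let $T_1=T(Ku_*)\le n$, and let $G^1$ be the copy from $T_1$. Only boundedly many blocks remain, so $J(G(u),G^1(u))=O_P(1/\beta)=o_P(L^{-2})$. Lemma 3 gives $V_n\approx V_n^1$.

**Information on $\mathcal K^\perp$ arrives after $T_1$.** Let $\phi\in\mathcal K^\perp$. Since $u_n\le Cu_*$, (2) gives $\|\phi\|_{G_n}\ge cN_{u_*}(\phi)$. For $u\le1$, Lemma 1 and regularity give
$$\|\phi\|^2_{G(u)}\le\beta^{-2}\|\phi\|^2+C\sum_{j\ge0}N_{e^ju}(\phi)^2\le CN_u(\phi)^2 .$$
For the terms with $e^ju>1$ we used $N_v(\phi)\le C\|\phi\|/v$ and $\|\phi\|\le CN_1(\phi)$. Therefore
$$\|\phi\|_{V_{T_1}}\le CK^{-\alpha}\|\phi\|_{V_n}.\tag{7}$$

**Information on $\mathcal K$ arrives before $T_1$.** Let $M_n(u)$ be the quadratic form $G(u)$ restricted to $\mathcal K$. The function $f_n(u)=\operatorname{tr}M_n(u)^{-1}$ is monotone. It is bounded by $C$ for $u\le1$, since $G(1)\asymp I$.

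We claim that $f_n(Ku_*)-f_n(\delta u_*)\to0$ for any sequence of runs with errors at most $\bar\epsilon$. Otherwise, choose a subsequence along which this difference is at least $c$, the matrices $G(1)$ converge, and $\bar\epsilon$ and $u_*$ decrease. For $n<n'$ in this subsequence, Lemma 2 and $\bar\epsilon L\to0$ give
$$\sup_{\delta u_*(n)\le u\le1}|f_n(u)-f_{n'}(u)|\to0\quad\text{as }n\to\infty,\text{ uniformly in }n' .$$
So $f_{n'}$ drops by $c/2$ on arbitrarily many disjoint windows. This contradicts its boundedness.

Let $A=M_n(Ku_*)$ and $A'=M_n(\delta u_*)$. By Lemma 1 and the definition of $\mathcal K$, we have $0\preceq A'-A\preceq C_{K,\delta}I$. Hence
$$J(A,A')=\operatorname{tr}\big((A'-A)(A^{-1}-A'^{-1})\big)\to0 .$$
Lemma 1(ii) gives $G_n\preceq(1+C\sqrt\delta+o(1))G(\delta u_*)$. Since $\delta$ is arbitrary,
$$V_n|_{\mathcal K}\approx V_{T_1}|_{\mathcal K}.\tag{8}$$

**Finishing the proof.** Let $K\to\infty$ slowly enough that these conclusions persist. Split $V_n=V_{T_1}+(V_n-V_{T_1})$. By (7), (8) and Cauchy–Schwarz, the cross terms between $\mathcal K^\perp$ and $\mathcal K$ are negligible. Thus
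$$V_n\approx B:=V_n^1|_{\mathcal K^\perp}\oplus\beta^2G^0(Ku_*)|_{\mathcal K}.$$

For fixed $z$, write $B^{-1/2}z=\phi+\psi$. Here $\phi\in\mathcal K^\perp$ is $\mathcal F_{T_1}$-measurable and $\psi\in\mathcal K$ is $\mathcal F_{T_0}$-measurable. The self-normalized noise at $T_0$ and at $T_1$ is $O_P(1)$, so $\psi^\top S_{T_0}$ and $\phi^\top S_{T_1}$ tend to zero. So does $\psi^\top(S_n-S_{T_1})$, by (8) and Lemma 5(b). Therefore
$$z^\top B^{-1/2}S_n=\psi^\top(S_{T_1}-S_{T_0})+\phi^\top(S_n-S_{T_1})+o_P(1).$$
The main term has predictable coefficients, and its quadratic variation tends to $\|z\|^2$. Lemmas 5(b) and 6 give $Z_n\Rightarrow N(0,I)$.

Finally, $Z_n(a)=a^\top B^{-1}S_n/\|a\|_{B^{-1}}+o_P(1)$. If $a\in\mathcal K^\perp$, only the first block of $B$ enters. Otherwise the second block dominates, because
$$B|_{\mathcal K}\preceq C\beta^2\log(1/u_*)I,\qquad B|_{\mathcal K^\perp}\succeq c\beta^2u_*^{-2\alpha}I .$$
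The same martingale argument applies in both cases. ∎

## C SMALL RADII (PROOF OF THEOREM 1(b))

### C.1 The Instance

For $0<u\le1$ put
$$R^\circ(u)=2+\tfrac15\log(1/u),\qquad\rho=1/R^\circ,\qquad \ell=1-\rho+\rho^2/5,$$
and set $\rho(0)=0$. Let $\theta=-e_4$. The set $\mathcal X$ consists of $(1,0,0,0)$, the two arms $(\frac35,\pm\frac45,0,0)$, and all arms
$$(0,\pm p,\pm q,\gamma v),\qquad p^2=1-\gamma^2\ell(v),\qquad q^2=2\gamma v+\gamma^2v\,(1-\rho(v)+\ell(v)).$$
Here $v\in[0,1]$, $\gamma\in\{\frac12,1\}$, and all four sign choices are allowed. We call $\gamma=\frac12$ type 1 and $\gamma=1$ type 2, with indicators $\chi_1,\chi_2$. In this appendix, subscripts on an arm denote coordinates.

The set is compact, $\mu^*=0$ and $\Delta(x)=x_4$. The instance is regular, because
$$N_u(\phi)\asymp(|\phi_1|+|\phi_2|)/u+|\phi_3|/\sqrt u+|\phi_4| .$$

Put $w(u)=(u^{-2},u^{-2},u^{-1})$ and $g=u+x_4$. Define the *slack* of an arm at level $u$ by
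$$s=g^2-\sum_{i\le3}x_i^2/w_i-\rho(u)x_4^2 .$$
It vanishes for the first three arms. For the others, let $\psi(u)=(1-\rho(u))/u$. Then $\psi'=-\ell/u^2$ and $\psi''\ge u^{-3}$. Substitution gives
$$s=u\gamma^2v^2\big[\psi(u)-\psi(v)-\psi'(v)(u-v)\big]\ge(u-v)^2/8 ,$$
and the bound extends to $v=0$ by continuity. It follows that every arm satisfies these relations, with errors $O(\rho(u)+g\sqrt s/u^2)$:
$$\begin{aligned}x_3^2/u&\doteq\tfrac32\chi_1+4\chi_2,& x_4^2/u^2&\doteq\tfrac14\chi_1+\chi_2,\\ 1&\doteq x_1^2+x_2^2+\tfrac14\chi_1+\chi_2,& x_1&\doteq x_1^2+\tfrac38x_2^2-\tfrac9{32}\chi_1 .\end{aligned}\tag{9}$$

For small $u$ we define two measures $\pi_1,\pi_2$ on arms of zero slack. Both are symmetric in the signs of $x_2$ and $x_3$. The measure $\pi_i$ uses the first three arms and the type-$i$ arms with $v=u$. Its weights are determined by
$$\pi_i(x_1^2)=\pi_i(x_2^2)=2,\qquad\pi_i(x_3^2/u)=1 .\tag{10}$$
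Up to $O(\rho(u))$, the solutions are as follows. In particular the weights are positive.

| | $(1,0,0,0)$ | $(\frac35,\pm\frac45,0,0)$ | type $i$ | $\pi_i(x_4^2/u^2)$ |
|---|---|---|---|---|
| $\pi_1$ | $37/32$ | $75/32$ | $2/3$ | $1/6$ |
| $\pi_2$ | $7/8$ | $25/8$ | $1/4$ | $1/4$ |

### C.2 Bounds Up to Constants

Pass to a subsequence with $\beta\le CL^2$. Fix a large $K$. Let the true parameter be $\theta+he_1$, where $h=k/\sqrt n=ku_*/\beta$ and $|k|\le K$. Constants below do not depend on $K$ once $n$ is large. We measure levels from $\theta$ and work on the event of Lemma 4. Expectations are restricted to that event in C.2–C.5.

Write $u=e^{-\tau}\in[u_*,1]$, $G=G(u)$, $P=G^{-1}$ and $R=G_{44}$. Applying (2) to $e_1$ and to pairs of arms differing in one sign gives $P_{ii}\le C/w_i$ for $i\le3$. Since $x_3^2\le Cx_4\le Cg$, summing Lemma 1 over blocks gives
$$G_{ii}\le Cw_i,\qquad|G_{i4}|\le C\sqrt{w_i}\quad(i\le3),\qquad R\le C(1+\tau).$$

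For a large constant $A$, we therefore have $G_{33}(u)-G_{33}(Au)\ge c/u$ when $Au\le1$. The window $(u,Au]$ has $m$-mass at most $C/u^2$. By Cauchy–Schwarz, $R$ increases by at least $c$ in it. So for large $\tau$,
$$R\asymp\tau,\qquad G\asymp\operatorname{diag}(w,\tau).$$

Block $j$ will mean $j\le\tau\le j+1$. By Lemma 5(a), the errors in block $j$, measured from the true parameter, are at most $\xi_j/\beta$. Here $\xi_j\ge1$ and $\mathbb E\xi_j^2\le C$.

### C.3 A Potential

Define
$$F=\frac1R-\rho(u),\qquad\Phi=\sum_{i\le3}\Big(\frac{G_{ii}}{w_i}-1+\log w_i\Big)+\log R-\log\det G .$$
Let $W=\operatorname{diag}(w,R)$ and $M=W^{-1/2}GW^{-1/2}$. Then $\Phi=\operatorname{tr}M-\log\det M-4\asymp\|M-I\|_F^2$.

We compute the change in $\Phi$ from each round, at its fixed level $u_t$, and from the fall of the level between rounds.

**A round.** The argument for (2), applied to the true parameter, gives
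$$(1+\xi_j/\beta)\|x\|_P\ge g-hx_1$$
for the played arm. Every arm satisfies $gx_1=ux_1$. So the increase in $\Phi$ is at most
$$\beta^{-2}\big(g^2-s+Fx_4^2-\|x\|_P^2\big)+\beta^{-4}\|x\|_P^4\le\beta^{-2}\big(-s+Fx_4^2+2hux_1+C\xi_jg^2/\beta\big).$$

**The fall of the level.** Let $(b_1,b_2,b_3)=(2,2,1)$. With $G$ fixed,
$$\frac{d\Phi}{d\tau}=\sum_{i\le3}b_i(w_iP_{ii}-1)-\sum_{i\le3}b_i\,(M+M^{-1}-2I)_{ii}.$$
The last entry equals $\|(M-I)e_i\|^2_{M^{-1}}$. Since $M_{44}=1$, the second sum is at least $c\Phi$.

Let $\pi$ be $\pi_1$ or $\pi_2$. Its second-moment matrix is diagonal, and $P_{44}\ge1/R$. By (10) and zero slack, the first sum is at most
$$u^{-2}\pi\big(\|x\|_P^2-g^2-Fx_4^2\big)\le-\pi\big(Fx_4^2/u^2+2hx_1/u\big)+C\xi_j/\beta .$$
The last step uses the first part of (2) for the true parameter, and $h^2/u^2\le1/\beta$.

**Adding the two.** For a window from $\tau$ to $\tau'$, put
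$$D_\pi[f]=\int u^2f\,dm-\int\pi(f)\,d\tau,\qquad Y=\int\Phi\,d\tau+\int s\,dm .$$
For both choices of $\pi$, we have proved
$$\Phi(\tau')-\Phi(\tau)+cY\le D_\pi\big[Fx_4^2/u^2+2hx_1/u\big]+C\sum_j\xi_j/\beta,\tag{11}$$
where $j$ runs over the blocks meeting the window.

### C.4 Before the Last Blocks

Let $j_1=\lfloor\log(1/(Ku_*))\rfloor\sim L/2$. We show that
$$\mathbb E\,\Phi(j_1)+\mathbb E\,|F(j_1)|\le C/\beta.\tag{12}$$

Let $y_j$ be the value of $R-R^\circ$ at $\tau=j$. By Lemma 1, $|y_0|$ and all $|y_{j+1}-y_j|$ are at most some $C_1$. Take $j_0=\lfloor\iota L\rfloor$, with $\iota>0$ so small that $|y_{2j_0}|\le(j_1-2j_0)/60$.

In a block $j\ge j_0$ we have $|F|,\rho\le C/L$, and $F$ varies by at most $C/L^2\le C/\beta$. If also $j<j_1$, then $|h|/u\le1/\beta$. For a window inside such a block, (11) and the table give
$$\Phi(\tau')-\Phi(\tau)+cY\le F(j)\big(R(\tau')-R(\tau)-r(\tau'-\tau)\big)+C\xi_j/\beta\tag{13}$$
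for both $r=\frac16$ and $r=\frac14$.

**The potential is small.** Integration by parts gives
$$\int ux_3^2\,dm=[uG_{33}]+\int uG_{33}\,d\tau ,\qquad |uG_{33}-1|\le C\sqrt\Phi .$$
Put $E=(\Phi(\tau)+\Phi(\tau')+Y)^{1/2}+1/L$. The first line of (9), Lemma 1 and Cauchy–Schwarz then give
$$\tfrac16(\tau'-\tau)-CE\le R(\tau')-R(\tau)\le\tfrac14(\tau'-\tau)+CE .$$
In (13), take $r=\frac14$ if $F(j)\ge0$, and $r=\frac16$ otherwise. The term containing $F(j)$ is at most $CE/L$. By Young's inequality, for any small fixed $\delta$,
$$(1-\delta)\Phi(\tau')+\tfrac c2Y\le(1+\delta)\Phi(\tau)+C_\delta\xi_j/\beta .$$

Taking $\tau'=j+1$ shows that $\Phi(\tau)\ge\frac12\Phi(j+1)-C\xi_j/\beta$ throughout the block. Insert this into $Y$ for the whole block, and take $\delta<c/8$. We obtain
$$\Phi(j+1)\le(1-c')\Phi(j)+C\xi_j/\beta .$$
Iterate from $\Phi(j_0)\le C$. For $2j_0\le j\le j_1$, the variable $\zeta_j=\beta\Phi(j)+\xi_j$ satisfies $\mathbb E\zeta_j^2\le C$.

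**$R$ is pulled towards $R^\circ$.** Put $\kappa=L^2/\beta\ge c$. We have $F(j)=-y_j/(RR^\circ)$, and $R^\circ$ increases by $\frac15$ per block. Use (13) with $r=\frac16$ if $y_j>0$, and with $r=\frac14$ if $y_j<0$. Whenever $|y_j|\ge C_1$, this gives
$$|y_{j+1}|-|y_j|\le-\frac1{30}+\frac{C\kappa\zeta_j}{|y_j|}\le-\frac1{60}+\frac{C\kappa^2\zeta_j^2}{y_j^2}.$$
Let $a_j=C_1+\kappa+(j_1-j)/60$. By the choice of $\iota$, there is a last $j\in[2j_0,j_1]$ with $|y_j|\le a_j$. Summing the increments after it gives
$$|y_{j_1}|\le\kappa+C+C\kappa^2\sum_{2j_0\le i<j_1}\zeta_i^2/a_i^2 .$$
Since $\sum_ia_i^{-2}\le C/\kappa$, we get $\mathbb E|y_{j_1}|\le C\kappa$. This proves (12).

### C.5 The Last Blocks

Consider the window $(u_*,e^{-j_1}]$, which meets $O(\log K)$ blocks. In it, $|F|\le|F(j_1)|+C(\log K)/L^2$. By (11) and (12), on every initial part of the window,
$$\Phi(\tau')+cY\le\frac1\beta\Big(2kD_\pi\big[(u_*/u)x_1\big]+X\Big),\qquad X\geq0,\quad\mathbb EX\le C\log^2K .\tag{14}$$
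For fixed $K$ the right side tends to zero in probability. So $\sup\Phi\to0$ and $\int s\,dm\to0$.

The errors in (9) therefore integrate to $o_P(1)$ against $u^2dm$. By (10) and integration by parts, $D_\pi$ is also $o_P(1)$ on each of $x_1^2$, $x_2^2$ and $x_3^2/u$, multiplied by any fixed smooth function of $u/u_*$.

Let $n_i$ count the type-$i$ plays in the window. Then (9) gives
$$D_{\pi_2}\big[(u_*/u)x_1\big]=-\tfrac9{32}\int u_*u\chi_1\,dm+o_P(1)\le-\tfrac9{32}\,\frac{n_1}n+o_P(1),$$
$$D_{\pi_1}\big[(u_*/u)x_1\big]=\tfrac34\int u_*u\chi_2\,dm+o_P(1)\ge\tfrac34\,\frac{n_2}n+o_P(1).$$
The left side of (14) is nonnegative. Hence
$$\frac{n_1}n\le\frac{2X}K+o_P(1)\ \text{ if }k=K,\qquad\frac{n_2}n\le\frac{2X}K+o_P(1)\ \text{ if }k=-K.\tag{15}$$

Round $n$ lies in the window with probability tending to one. Indeed, the window starts by round $Cn/K^2$. At its end $V_{11}+V_{22}=(2+o_P(1))n$, while every arm has $x_1^2+x_2^2\le1$. Lemma 1(i) and $\sup\Phi\to0$ now give $V_n\approx\operatorname{diag}V_n$.

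Let $Q=(V_n)_{11}$, and let $n_i'\le n_i$ count the type-$i$ plays in the window up to round $n$. Sum the two left-hand relations in (9). Up to $O(n/K^2)+o_P(n)$,
$$\tfrac32n_1'+4n_2'=\tfrac12Q,\qquad n=2Q+\tfrac14n_1'+n_2' .$$
Combine this with (15), and let first $n$ and then $K$ tend to infinity. In probability,
$$Q/n\to\tfrac8{17}\ \text{ when }k=K,\qquad Q/n\to\tfrac{12}{25}\ \text{ when }k=-K.\tag{16}$$

### C.6 Finishing the Proof

Since $|x_1|\le1$, the likelihood ratio of the first $n$ rounds between $k$ and $k'$ has second moment at most $e^{(k-k')^2}$. So at $k=0$, $Q/n$ lies near each value in (16) with probability bounded away from zero. Thus LinUCB is not stable.

For the Wald statistic we use an identity of the kind found in Woodroofe (1989). We have $Q\ge cn$ with probability tending to one. Put $\Psi=\min(\sqrt{n/Q},c^{-1/2})$ and $f_n(k)=\mathbb E_k\Psi$. Differentiating the likelihood gives
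$$f_n'(k)=\mathbb E_k\big[\Psi\,(S_n)_1/\sqrt n\big].$$
The variable in brackets is bounded in $L^2$. Since $V_n\approx\operatorname{diag}V_n$ and $\|S_n\|_{V_n^{-1}}=O_P(1)$, it differs by $o_P(1)$ from $Z_n(e_1)$. By Lemma 6 it also differs by $o_P(1)$ from $(Z_n)_1$. If either statistic is asymptotically standard normal at $k$, then $f_n'(k)\to0$.

The likelihood formula extends $f_n$ to an entire function with $|f_n(k)|\le Ce^{(\operatorname{Im}k)^2/2}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $f$. By (16), $f$ is not constant. So $f'$ vanishes only on a discrete set. ∎

## D TWO PARABOLAS (PROOF OF THEOREM 3)

Pass to a subsequence with $\beta^2\asymp L$, and work on the event of Lemma 4. Write $x=(\bar x,s)$. Let $\bar V$ and $\bar S$ be the parts of $V$ and $S$ in the first two coordinates. Put $b=\sum s\bar x$ and $Q=\sum s^2$, summed over past plays.

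**Preliminary bounds.** Consider a time $t\le n$ with level $u\le1$. Lemma 1, together with (2) at $z=0,\pm\sqrt u$, gives
$$\bar V\asymp\beta^2\operatorname{diag}(u^{-2},u^{-1}).$$
In particular $u\geq cu_*$. By Lemma 1, the rounds at levels above $v$ satisfy $\sum s\le C\beta^2/v$ and $\sum s|z|\le C\beta^2/\sqrt v$. Hence $\|b\|_{\bar V^{-1}}\le C\beta$, and for $v\geq u$,
$$\|b\|_{\bar V^{-1}}\le C\beta\sqrt{u/v}+(Q_t-Q_{T(v)})^{1/2}.\tag{17}$$
Lemma 5(a), applied in each of $O(L)$ blocks, gives $\max_t\|\bar S_t\|_{\bar V_t^{-1}}=O_P(L^{1/4})=o_P(\beta)$.

Put $R=1+Q-\|b\|^2_{\bar V^{-1}}$ and $\hat s=b^\top\bar V^{-1}\bar x$. Block inversion gives
$$\|x\|^2_{V^{-1}}=\|\bar x\|^2_{\bar V^{-1}}+(s-\hat s)^2/R,$$
$$R\hat\theta_3=S_3-b^\top\bar V^{-1}(\bar S-e_1)=S_3+o_P(\beta^2),$$
uniformly in $t$. For $z\ne0$, the index of $x^+=(\bar x,z^2)$ minus that of $x^-=(\bar x,0)$ has the sign of
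$$R\hat\theta_3+\frac{\beta(z^2-2\hat s)}{\|x^+\|_{V^{-1}}+\|x^-\|_{V^{-1}}}.\tag{18}$$

**Negative noise stops the sampling.** If $x^+$ is played, (2) and $\|b\|_{\bar V^{-1}}\le C\beta$ bound the fraction in (18) by $C\beta^2$. So there is a constant $C_2$ such that, once $S_3<-C_2\beta^2$, neither $S_3$ nor $Q$ changes again.

**Small noise does not.** Fix a small $\delta$, and consider a window $(u,v]$ with $u=\delta^4v$ and $v\le1$. Suppose that $|S_3|\le\delta\beta^2$ throughout it, and that $Q$ increases by at most $\delta^2\beta^2$.

At levels below $\delta^2v$, (17) gives $\|b\|_{\bar V^{-1}}\le C\delta\beta$. By (18) and (2), each play of $x^-$ there has $z^2\le C\delta(u_t+z^2)$, and so $z^2\le C\delta u_t$. Separate the rounds above level $\delta^2v$, these plays of $x^-$, and the remaining plays of $x^+$. At time $T(u)$ we get
$$\bar V_{22}\le1+\frac{C\beta^2}{\delta^2v}+C\delta\sum_{t<T(u)}u_t+\sqrt{T(u)\delta^2\beta^2}\le\frac{C\delta\beta^2}u .$$
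For small $\delta$ this contradicts $\bar V_{22}\ge c\beta^2/u$.

There are at least $cL$ disjoint windows of this shape before round $n$. So either $|S_3|$ exceeds $\delta\beta^2$ at some time, or $Q_n\ge c\beta^2L\ge c_3\beta^4$.

**Finishing the proof.** Realize $S_3$ as $\beta^2B(Q/\beta^4)$ for a Brownian motion $B$, using independent noise in rounds with $s=0$. Then $\sigma=Q_n/\beta^4$ is a stopping time in the filtration enlarged by that noise. It is bounded in probability, and its steps are at most $\beta^{-4}$.

Let $H$ be the exit time of $B$ from $(-\delta,\delta)$, and let $H'$ be its hitting time of $-C_2-1$. With probability tending to one,
$$\min(H,c_3)\le\sigma\le H'.\tag{19}$$
Consequently $Z_n(e_3)=Z+o_P(1)$, where $Z=B(\sigma)/\sqrt\sigma$.

Let $\mathbb E_\lambda$ give $B$ drift $-\lambda$. Following Robbins (1970), integrate the likelihood ratio over $\lambda$. For $f\ge0$, restricting to $\sigma>0$, this gives
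$$\int_{\mathbb R}\mathbb E_\lambda\big[\sqrt\sigma f(Z)\big]\,d\lambda=\sqrt{2\pi}\;\mathbb E_0\big[e^{Z^2/2}f(Z)\big].$$
Take $f(z)=|z|^{-1}\mathbf 1\{-z_2\le z\le-z_1\}$. If $Z\Rightarrow N(0,1)$, the right side tends to $\log(z_2/z_1)$.

For large $\lambda$, with $\mathbb P_\lambda$-probability near one,
$$|B(t)+\lambda t|\le\delta/10\quad\text{for all }t\le(C_2+2)/\lambda .$$
By contiguity on this bounded time interval, (19) still applies. It gives $Z<0$, $Z^2\asymp\lambda$ and $\sqrt\sigma/|Z|\ge0.9/\lambda$.

For large $z_1$, Fatou's lemma now shows that the left side has lower limit at least
$$\int_{Cz_1^2}^{cz_2^2}\frac{3\,d\lambda}{4\lambda}=\tfrac32\log(z_2/z_1)-C' .$$
This is a contradiction for large $z_2$. ∎

## E TECHNICAL LEMMAS

**Lemma 4.** *With probability tending to one, $\|\hat\theta_t-\theta_n\|_{V_t}\le(1+o(1))\sqrt{dL}$ for all $t\le n\log L$. If $\theta_n=\theta+O(n^{-1/2})$, the same bound holds for $\|\hat\theta_t-\theta\|_{V_t}$.*

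*Proof.* Abbasi-Yadkori et al. (2011, Theorem 2) show that with probability at least $1-\delta$, for all $t$,
$$\|\hat\theta_t-\theta_n\|_{V_t}\le\sqrt{\log\det V_t+2\log(1/\delta)}+\|\theta_n\| .$$
Take $\delta=1/L$. For the second claim, $\|\theta_n-\theta\|_{V_t}=O(\sqrt{\log L})$. ∎

Since $\beta^2\ge(d+1)L$, the errors on this event are at most a constant $\epsilon_0<1$. For fixed $\delta>0$ and large $n$, Lemma 1 shows that level $\delta u_*$ is reached before round $n\log L$. We continue the algorithm past round $n$ when needed.

**Lemma 5.**

*(a) For deterministic $\Sigma\succ0$, the fourth moment of $\sup\{\|S_t\|_{\Sigma^{-1}}:V_t\preceq C\Sigma\}$ is bounded in terms of $C$ and $d$. The same holds for $S_t-S_T$, $t\ge T$, if $T$ is a stopping time and $\Sigma$ is $\mathcal F_T$-measurable.*

*(b) If $a_{n,t}$ are predictable and $\sum_ta_{n,t}^2$ tends in probability to a constant $v\ge0$, then $\sum_ta_{n,t}\eta_t\Rightarrow N(0,v)$.*

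*Proof.* A sum of the $\eta_t$ with predictable coefficients is a Brownian motion evaluated at the sum of the squared coefficients. This gives (b). For (a), apply it to each coordinate of $\sum_t\mathbf 1\{V_t\preceq C\Sigma\}\Sigma^{-1/2}A_t\eta_t$, whose squared coefficients sum to at most $C$. ∎

**Lemma 6.** *If $V\approx B$, then $V^{-1/2}B^{1/2}\to I$.*

*Proof.* The matrix $X=V^{-1/2}B^{1/2}$ is similar to a positive definite matrix, and $X^\top X\to I$. Every limit point is therefore orthogonal with nonnegative real eigenvalues, so it is the identity. ∎
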